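\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Round Complexity of Iterative Partial Extraction\\ in Static and Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible Bloom filter that is too small for a set difference can still release a random part of it. We analyze the protocol in which every link of a network performs one such partial extraction per round, with independent hash functions and no further coordination. Consider a static undirected network with $n$ parties, unit capacities, edge connectivity $\lambda$, and $d$ unreconciled elements. We show that, with high probability, $n^{o(1)}\log^2(nd)\,(\tau+n/\lambda)$ rounds suffice, where $\tau\le d/\lambda$ is the cut-set bound. If $d\ge n$ and each element starts at one party, this is optimal on every graph, up to the factor $n^{o(1)}\log^2(nd)$. The analysis covers arbitrary integer capacities and the forwarding rules SYM-DIFF and RAND-DIFF. It also bounds the delay under continuous insertions at rates up to $\lambda/\mathrm{polylog}(nd)$. In contrast, on a connected network that changes obliviously, both forwarding rules can need $\Omega(n^2/\log^3 n)$ rounds for $d=n$. This improves the known bound $\widetilde\Omega(n^{3/2})$ and is tight up to logarithmic factors.
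\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}

In set reconciliation~\cite{MTZ}, parties holding similar sets wish to learn their union with little communication. A standard tool is the \emph{invertible Bloom filter} (IBF)~\cite{GM,EGUV}. Kubjas and Skachek~\cite{KS} observed that an undersized IBF remains useful, because a part of the difference can usually be extracted from it. They proposed to repeat the partial extraction with fresh hash functions, and they studied the number of rounds for two parties.

Replicated systems have many parties, and they commonly run a two-party protocol on every link~\cite{Demers}. When bandwidth is limited, it is not clear that this works well. Different links of a cut may waste their capacity on the same elements. A rare element may also be delayed on every hop by the other elements that compete for the link.

This process has been studied in two idealized forms. In RAND-DIFF, also called random useful packet forwarding, a party sends each neighbor a random element which that neighbor lacks. In SYM-DIFF, a link transfers a random element of the symmetric difference. Massouli\'e, Twigg, Gkantsidis and Rodriguez~\cite{MTGR} proved that RAND-DIFF with a single source is stable at every rate below the minimum cut. Their theorem concerns a fixed network and states no delay bound in terms of its size. For $d$ elements and $n$ parties, RAND-DIFF needs $O(n+d)$ rounds on a static network (see~\cite{AALPR}), which is the performance of a single spanning tree. For dynamic networks, Dutta et al.~\cite{DPRSV} showed that SYM-DIFF is fast if the initial sets are well mixed. Augustine et al.~\cite{AALPR} proved that RAND-DIFF can otherwise need $\widetilde\Omega(n^{3/2})$ rounds for $d=n$, and they left open whether this is tight.

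We prove three results, stated here for unit capacities. Let $\lambda$ be the edge connectivity, and let $\tau\le d/\lambda$ be the cut-set lower bound on the number of rounds.
\begin{itemize}
\item On every static undirected network, and for all initial sets, iterative partial extraction finishes with high probability in $n^{o(1)}\log^2(nd)(\tau+n/\lambda)$ rounds. For every fixed $\delta>0$, it also finishes in $\mathrm{polylog}(nd)(\tau+n^{1+\delta}/\lambda)$ rounds. The same holds for SYM-DIFF and RAND-DIFF (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item If an adversary keeps inserting elements into such a network at rate $\lambda/\mathrm{polylog}(nd)$ with bounded bursts, then with high probability each of them reaches all parties in $\mathrm{polylog}(nd)\,n^{1+\delta}/\lambda$ rounds (Theorem~\ref{thm:stream}).
\item If the network changes according to a schedule fixed in advance, then SYM-DIFF and RAND-DIFF can need $\Omega(n^2/\log^3n)$ rounds for $d=n$ (Theorem~\ref{thm:dynamic}). This settles the question of~\cite{AALPR} about RAND-DIFF, up to logarithmic factors.
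\end{itemize}

Protocols that build routing structures achieve better bounds. Chandra et al.~\cite{CCDGL} broadcast in $O((n+d)\log n/\lambda)$ rounds by packing trees, and the algorithm of~\cite{UOB} is within a factor $O(\log^3n)$ of the optimal broadcast time on every graph. Network coding is another way to avoid duplicates~\cite{Haeupler}. Our first result shows that, for large differences, neither routing nor coding across links is needed to come close to the optimum. We are not aware of an earlier bound of this kind for uncoordinated forwarding on general graphs.

Section~\ref{sec:IBF} defines the protocol. Section~\ref{sec:partial} contains the main lemmas, and Section~\ref{sec:iterative} derives the upper bounds from them. Dynamic networks are treated in Section~\ref{sec:dynamic}, and Section~\ref{sec:conclusions} concludes.

\subsection{Notations}

The network is a connected simple graph $G=(V,E)$ on $n\ge2$ parties. Link $e$ has an integer capacity $c_e\ge1$, and $c_{\max}\triangleq\max_e c_e$. For disjoint $P,R\subseteq V$, the total capacity between them is $c(P,R)$. The minimum capacity of a cut is $\lambda$.

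Elements initially held by all parties cancel in every IBF, so we disregard them. The other elements form a set $U$ of size $d\ge1$. Party $v$ holds $S_v(t)\subseteq U$ at time $t$, and round $t$ leads from time $t$ to time $t+1$.

Let $\emptyset\ne X\subseteq A\subseteq V$. The pair $(A,X)$ is \emph{$\sigma$-strong} if, for every partition of $A$ into $N+1$ classes one of which contains $X$, the capacity between different classes is at least $\sigma N$. The set $A$ is $\sigma$-strong if this holds for all its partitions. This is the tree packing condition of~\cite{NW}. We use two simple facts.
\begin{itemize}
\item[(S1)] If $c(R,A\setminus R)\ge2\sigma$ for all nonempty $R\subseteq A\setminus X$, then $(A,X)$ is $\sigma$-strong. This follows by summing over the classes.
\item[(S2)] A $\sigma$-strong pair remains so when each $c_e$ is replaced by $\min\{c_e,\sigma\}$. Indeed, if a link with $c_e>\sigma$ joins two classes, merge them and use induction on $N$.
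\end{itemize}

\section{Invertible Bloom Filters}
\label{sec:IBF}

A cell of an IBF stores a count, a sum of elements, and a sum of their checksums. After two IBFs are subtracted, an element of the symmetric difference can be extracted from any cell in which it is alone. As usual, we treat the hash functions as fully random and ignore checksum collisions.

A plain IBF releases almost nothing when it is heavily overloaded. We therefore use subsampling, as in the strata of~\cite{EGUV} and in $\ell_0$-samplers~\cite{JST}. Let $\widetilde d$ be any upper bound on $d$. The \emph{stratified IBF} of link $e$ has strata $i=0,1,\ldots,\lceil\log_2\widetilde d\rceil$ with $2c_e$ cells each. Every element enters stratum $i$ with probability $2^{-i}$, and is then inserted into one random cell of it.

\begin{protocol}
\label{pr:main}
In every round, every link $\{u,v\}$ performs the following steps.
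\begin{enumerate}
\item Choose fresh hash functions, independently of the other links.
\item Exchange and subtract the stratified IBFs of the sets of $u$ and $v$.
\item Add all extracted elements to both sets.
\end{enumerate}
\end{protocol}

Only one property of this protocol is needed. Consider a rule under which, in every round, each link $e=\{u,v\}$ extracts a random subset of $\Delta=S_u\triangle S_v$ and adds it to both sets. The links use fresh independent randomness, and the distribution of the subset depends only on $e$, $S_u$ and $S_v$. We call the rule \emph{admissible} if, for every nonempty $M$ contained in $S_u\setminus S_v$ or in $S_v\setminus S_u$,
\begin{equation}
\Pr(\text{some element of $M$ is extracted})\ \ge\ \frac18\min\Big\{1,\frac{c_e|M|}{|\Delta|}\Big\}\;.
\label{eq:hit}
\end{equation}
SYM-DIFF and RAND-DIFF, with $c_e$ uniform samples per link and round, are admissible.

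\begin{lemma}
Protocol~\ref{pr:main} is admissible.
\end{lemma}
\begin{proof}
Let $x=c_e|M|/|\Delta|$. Take the first stratum whose sampling probability $p$ satisfies $p|\Delta|\le c_e$. Either $p=1$ or $p|M|>x/2$. Hence the stratum contains an element of $M$ with probability at least $1-\exp(-x/2)\ge\frac14\min\{1,x\}$. Condition on the first such element in a fixed order. Another element of $\Delta$ shares its cell with probability at most $p|\Delta|/(2c_e)\le1/2$.
\end{proof}

{\bf Remark:} Independence between links is essential. Suppose that one party of a complete graph holds $U$, the others hold nothing, and all links use the same hash functions. Then the receivers always hold equal sets, and the network is no faster than a single link.

\section{Partial Extraction in a Network}
\label{sec:partial}

\subsection{Problem statement}

We compare the number of rounds with the quantities
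\begin{equation}
\tau\triangleq\max_{\emptyset\ne R\subsetneq V}\frac{\big|U\setminus\bigcup_{v\in R}S_v(0)\big|}{c(R,V\setminus R)}\;,\qquad
\nu\triangleq n\cdot\min\Big\{1,\frac{c_{\max}}{\lambda}\Big\}\ \ge1\;.
\end{equation}
A protocol that moves at most $c_e$ elements per round in each direction of link $e$ needs at least $\tau$ rounds. Coding does not help if the elements are incompressible. (The strata of Protocol~\ref{pr:main} use an additional factor $O(\log\widetilde d)$ of bandwidth.) For unit capacities $\nu=n/\lambda$. Such a term is necessary in the worst case, since $\lambda$-connected graphs can have diameter $\Omega(n/\lambda)$.

The plan is to show that a party which has not yet received a given element keeps receiving other elements at a high rate. Suppose that this is known for a set $X$. We find a well-connected set $B$ in which a random sample of the links from $X$ creates many sources. Inside $B$, we then face the same problem with a higher density of sources, and we recurse.

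Fix an admissible rule, integers $J,T\ge1$, and reals $\sigma\ge1$ and $\ell\ge\ln(8n^2dT)$. Here $J$ is the depth of the recursion and $T$ is a time horizon. Define
\begin{gather*}
K=n^{2/J},\qquad \eps=\frac1{2J},\qquad \kappa=\frac{6K}{\eps},\qquad \Gamma=10^5KJ^2\ell,\qquad \Xi=104KJ(48J)^J\nu,\\
\rho=\frac\sigma\Gamma,\qquad \theta=\frac1{672\rho},\qquad \eta=2\exp(-3J\ell),
\end{gather*}
and, for $0\le j\le J$,
\[
\sigma_j=(1-\eps)^{J-j}\sigma\in[\sigma/2,\sigma],\qquad \gamma_j=K^{J-j}\sigma/n,\qquad \rho_j=(2-j/J)\rho\;.
\]
In Lemmas~\ref{lem:piece}--\ref{lem:induction}, all capacities are truncated at $\bar c\triangleq\min\{c_{\max},\sigma\}$. Truncation preserves~\eqref{eq:hit}.

\subsection{Decomposition of the network}

A pair $(A,X)$ is \emph{$j$-linked} if it is $\sigma_j$-strong and $c(R,A\setminus R)\ge\gamma_j|R|$ for all $R\subseteq A\setminus X$.

\begin{lemma}
\label{lem:piece}
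Let $j\ge1$, and let $(A,X)$ be $j$-linked with $A\ne X$. Then there is a nonempty $\sigma_{j-1}$-strong set $B\subseteq A\setminus X$ such that every nonempty $R\subseteq B$ satisfies
\begin{equation}
\kappa\,c(X,R)+c(R,B\setminus R)\ \ge\ \sigma_{j-1}+2\gamma_{j-1}|R|\;.
\label{eq:piece}
\end{equation}
\end{lemma}
\begin{proof}
Write $Z=A\setminus X$, $\sigma'=\sigma_{j-1}$ and $c_0=c(X,Z)\ge\gamma_j|Z|$. Consider the additive function $w(R)=\kappa\,c(X,R)-2\gamma_{j-1}|R|$. For a partition $\cP$ of $Z$, let $c(\cP)$ be the capacity between its classes. Choose $\cP$ maximizing
\[
F(\cP)=\sum_{B\in\cP}\big(\max\{w(B),0\}+\sigma'\big)-c(\cP)\;,
\]
and let $N=|\cP|$. Splitting a class does not decrease the sum of the positive parts of $w$. Hence, by maximality, every class is $\sigma'$-strong.

Since $(A,X)$ is $\sigma_j$-strong, $c(\cP)\ge\sigma_jN-c_0$. Comparison with the partition $\{Z\}$ gives
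\[
(\kappa-2K)c_0\ \le\ w(Z)\ \le\ F(\cP)\ \le\ \kappa c_0-\eps\sigma_jN+c_0\;,
\]
and so $\sigma_jN\le3Kc_0/\eps$. If all classes had $w(B)<\sigma'$, we would obtain
\[
F(\cP)<2\sigma'N-\sigma_jN+c_0\le\sigma_jN+c_0\le4Kc_0/\eps\le(\kappa-2K)c_0\;,
\]
a contradiction. Take a class $B$ with $w(B)\ge\sigma'$. This is~\eqref{eq:piece} for $R=B$. For a proper subset $R$, splitting $B$ into $R$ and $B\setminus R$ does not increase $F$. Therefore $w(B\setminus R)+\sigma'-c(R,B\setminus R)\le w(B)$, which is~\eqref{eq:piece}.
\end{proof}

\subsection{Counting argument}

Fix $j\ge1$ and disjoint nonempty sets $X$ and $B$. A nonempty $R\subseteq B$ is \emph{thin} if $c(R,B\setminus R)<\gamma_{j-1}|R|$. We say that $X$ \emph{feeds} $B$ if $B$ is $\sigma_{j-1}$-strong and every thin $R$ satisfies
\begin{equation}
2\kappa\,c(X,R)\ \ge\ \sigma_{j-1}+c(R,B\setminus R)\;.
\label{eq:feed}
\end{equation}
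Note that~\eqref{eq:piece} implies~\eqref{eq:feed}, even with $\kappa$ in place of $2\kappa$.

The next lemma follows Karger's sampling argument~\cite{Karger}. It uses the cut-counting theorem~\cite{KaSt}: if all cuts of an undirected graph on at most $n$ vertices have capacity at least $s>0$, then for every integer $\alpha\ge1$ at most $n^{2\alpha}$ cuts have capacity at most $\alpha s$.

\begin{lemma}
\label{lem:sample}
Let $X$ feed $B$. Select each link $e$ between $X$ and $B$ independently with probability $1-\exp(-\theta c_e)$, and let $X^*$ be the set of endpoints in $B$ of the selected links. With probability at least $1-\eta$, the set $X^*$ is nonempty and $(B,X^*)$ is $(j-1)$-linked.
\end{lemma}
\begin{proof}
The set $B$ itself is thin, so it suffices that $X^*$ meets every thin set. Let
\[
y=\frac{\theta\sigma_{j-1}}{2\kappa}\ \ge\ \frac{\Gamma}{672\cdot48KJ}\ \ge\ 3J\ell\;.
\]
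In particular, $\exp(y)\ge4n^4$. By~\eqref{eq:feed}, a thin set $R$ is missed with probability at most $\exp\big(-y-y\,c(R,B\setminus R)/\sigma_{j-1}\big)$. Every cut of $B$ has capacity at least $\sigma_{j-1}$. Grouping the proper subsets by $\alpha=\lfloor c(R,B\setminus R)/\sigma_{j-1}\rfloor$, we bound the failure probability by
\[
\exp(-y)\Big(1+\sum_{\alpha\ge1}2n^{2\alpha+2}\exp(-\alpha y)\Big)\le2\exp(-y)\le\eta\;.\qedhere
\]
\end{proof}

\subsection{Marked elements and lags}

For the recursion, a subnetwork must tolerate interference from outside. A \emph{run on $A\subseteq V$} consists of sets $S_u(t)\subseteq U$, $u\in A$, and a set $M(t)\subseteq U$ of \emph{marked} elements, for $0\le t\le T$. In each round, the links inside $A$ follow the rule, with fresh randomness. Afterwards an \emph{environment} may add elements of $U$ to any $S_u$ and to $M$. The environment is an arbitrary randomized strategy, which sees everything that has happened so far. A run comes with a real number $\mu$ such that $|S_u(0)|\ge\mu$ for all $u\in A$.

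Party $u$ is \emph{marked} at time $t$ if $S_u(t)\cap M(t)\ne\emptyset$. A marked party stays marked. The \emph{lag} of $W\subseteq A$ at level $j$ is
\[
D^j_W(t)\triangleq\max\Big(\{0\}\cup\big\{\mu+\rho_js-|S_u(s)|\;:\;u\in W,\ s\le t,\ u\text{ is unmarked at time }s\big\}\Big)\;.
\]
A small lag means that each party has gained about $\rho_j$ elements per round for as long as it was unmarked. The lag plays the role of a service curve in network calculus~\cite{LBT}.

\begin{lemma}
\label{lem:step}
Let $j\ge1$, let $X$ feed $B$, and let $L\ge\sigma$. Suppose that for every $(j-1)$-linked pair $(B,X^*)$ and every run on $B$, with probability at least $1-\delta$,
\begin{equation}
D^{j-1}_B(t)\le D^{j-1}_{X^*}(t)+L\quad\text{for all }t\le T\;.
\label{eq:inner}
\end{equation}
Then, for every run on a set containing $X\cup B$, with probability at least $1-4ndT|B|(\delta+\eta)$,
\begin{equation}
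D^j_B(t)\le D^j_X(t)+24JL\quad\text{for all }t\le T\;.
\label{eq:outer}
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\rho_j$, $h=\lceil JL/\rho\rceil$ and $g=\lceil2rh\rceil$. Then $rh\ge\sigma\ge1$ and $g\le3rh\le12JL$.

\emph{Step 1: the first violation.} Lags are nondecreasing in time and vanish at time $0$. Hence, if~\eqref{eq:outer} first fails at time $t$, then $t\ge1$ and
\begin{equation}
D^j_B(s)<D^j_B(t)\quad\text{for all }s<t\;.
\label{eq:record}
\end{equation}
Thus some $v\in B$ is unmarked at time $t$ and has $\mu+rt-|S_v(t)|=D^j_B(t)$. Fix $v$ and $t$, and let $\cE$ be the event that all of this happens. It suffices to show that $\Pr(\cE)\le4nd(\delta+\eta)$.

Write $Y=S_v(t)$. On $\cE$ we have $D^j_B(t)>D^j_X(t)+2g$. Consequently, for $s\le t$,
\begin{align}
|S_w(s)|&\ge|Y|-r(t-s)&&\text{if $w\in B$ is unmarked at time $s$},\label{eq:head}\\
|S_u(s)|&>|Y|-r(t-s)+2g&&\text{if $u\in X$, and $u$ is unmarked at time $s$ or $s=0$}.\label{eq:tail}
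\end{align}
Also $rt\ge D^j_B(t)>2g$, so we may assume $t>4h$. Put $t_0=t-2h$, $t_1=t-h$ and $Y_0=S_v(t_0)$. By~\eqref{eq:head} with $w=v$, we have $|Y\setminus Y_0|\le g$.

\emph{Step 2: additional marks.} Let $Q\subseteq U$ contain each element independently with probability $1-(2nd)^{-1/g}$, independently of the run. Define
\[
M^*(s)=M(s)\ \text{ for }s<t_0\;,\qquad M^*(s)=M(s)\cup(Q\setminus Y_0)\ \text{ for }s\ge t_0\;.
\]
A party is \emph{starred} at time $s$ if it holds an element of $M^*(s)$. An unstarred party is unmarked. Let $a_u(s)=|S_u(s)\setminus Y|$. Let $\cG$ be the event that $Q$ avoids $Y\setminus Y_0$ and
\begin{equation}
|Q\cap(S_u(s)\setminus Y)|\ge\lfloor a_u(s)/g\rfloor\quad\text{for all }u\in X\cup B,\ s\le t\;.
\label{eq:blocks}
\end{equation}

Condition on a run in $\cE$. The set $Q$ avoids $Y\setminus Y_0$ with probability at least $1/(2nd)$. For each $u$, list $S_u(t)\setminus Y$ in order of arrival and cut the list into blocks of $g$ elements. There are at most $nd$ complete blocks, and $Q$ misses each with probability $1/(2nd)$. So~\eqref{eq:blocks} holds with probability at least $1/2$. The two requirements concern disjoint sets of elements, and therefore
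\begin{equation}
\Pr(\cE)\le4nd\,\Pr(\cE\cap\cG)\;.
\label{eq:marks}
\end{equation}
On $\cE\cap\cG$, party $v$ is unstarred at time $t$. Moreover, every $u\in X$ is starred at time $t_0$. Indeed, if $u$ is unmarked at that time, then $a_u(t_0)>g$ by~\eqref{eq:tail}, and~\eqref{eq:blocks} applies.

\emph{Step 3: links from $X$ to $B$.} Let $e=\{u,w\}$ with $u\in X$ and $w\in B$. Say that $e$ has a \emph{hit} in round $s$ if it extracts an element of $M^*(s)$. Let $p_e(s)$ be the probability of a hit, given $Q$ and the past. We claim that, on $\cE\cap\cG$,
\begin{equation}
w\text{ is unstarred at time }t_1\quad\Longrightarrow\quad\sum_{s<t_1}p_e(s)\ge\theta c_e\;.
\label{eq:hazard}
\end{equation}

Let $s_u\le t_0$ be the first time at which $u$ is starred, and let $b=r(t-s_u)\ge2rh$. Thus $g\le3b/2$. Consider a time $s$ with $s_u\le s<t_1$. Applying~\eqref{eq:tail} at time $\max\{s_u-1,0\}$, and using $2g\ge r$, gives $|S_u(s)|\ge|Y|-b$. By~\eqref{eq:head}, also $|S_w(s)|\ge|Y|-b$. By~\eqref{eq:blocks}, $a_w(s)\le a_w(t_1)<g$. The identity $|S\triangle Y|=2|S\setminus Y|+|Y|-|S|$ and the triangle inequality now yield
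\[
|S_u(s)\triangle S_w(s)|\ \le\ 2a_u(s)+2g+2b\ \le\ 2a_u(s)+5b\;.
\]
The set $S_u(s)\cap M^*(s)$ is nonempty and lies in $S_u(s)\setminus S_w(s)$. Let $\phi(s)$ be its size divided by $|S_u(s)\triangle S_w(s)|$. If $a_u(s)<b$, then $\phi(s)\ge1/(7b)$. If $a_u(s)\ge b$ and $s\ge t_0$, then the set has at least $\max\{1,\lfloor a_u(s)/g\rfloor\}\ge a_u(s)/(2g)$ elements, so $\phi(s)\ge1/(14g)$. Since $a_u$ is nondecreasing, there are two cases.
\begin{itemize}
\item If $a_u(t_0)\ge b$, then $\phi(s)\ge1/(42rh)$ in the $h$ rounds $t_0\le s<t_1$.
\item If $a_u(t_0)<b$, then $\phi(s)\ge1/(21b)$ in all rounds $s_u\le s<t_1$. Their number is $b/r-h\ge b/(2r)$.
\end{itemize}
As $c_e\le\sigma\le rh$, both lower bounds on $\phi(s)$ are at most $1/c_e$. In either case,~\eqref{eq:hit} gives $\sum_{s<t_1}p_e(s)\ge c_e/(336r)\ge\theta c_e$. This proves~\eqref{eq:hazard}.

\emph{Step 4: choosing the sources in advance.} We generate the run in the following equivalent way. First draw $Q$, and independent uniform variables $\xi_e\in[0,1]$ for the links between $X$ and $B$. Declare the first hit of $e$ to occur in the first round $s$ with $\prod_{s'\le s}(1-p_e(s'))<\xi_e$. Up to and including that round, draw the extracted set of $e$ conditionally on the declared outcome. All other choices use fresh randomness.

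Given $Q$ and the run up to time $s$, the variables $\xi_e$ of the links without a hit are independent and uniform on the intervals $[0,\prod_{s'<s}(1-p_e(s'))]$. Hence the hits have the correct probabilities, and the joint distribution of $Q$ and the run is unchanged.

Select the links with $\xi_e>\exp(-\theta c_e)$, and let $X^*$ be the set of their endpoints in $B$. This is the experiment of Lemma~\ref{lem:sample}. On $\cE\cap\cG$, every party of $X^*$ is starred at time $t_1$. Otherwise, by~\eqref{eq:hazard}, its selected link would have had a hit before time $t_1$, and a hit stars both endpoints.

\emph{Step 5: the inner run.} Condition on $Q$ and on all $\xi_e$. Then $X^*$ is fixed. The sets of the parties of $B$, with the marks $M^*$ and the same $\mu$, form a run on $B$. Indeed, the links inside $B$ still use fresh randomness, $M^*(s)$ is determined by time $s$, and everything else can be simulated by an environment.

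Let $D^*$ be the lag of this run at level $j-1$. Recall that $\rho_{j-1}=\rho_j+\rho/J$. On $\cE\cap\cG$, Step~4 and~\eqref{eq:record} give
\[
D^*_{X^*}(t)\le D^j_B(t_1)+\rho t_1/J<D^j_B(t)+\rho t_1/J\;.
\]
Since $v$ is unstarred at time $t$, we also have $D^*_B(t)\ge D^j_B(t)+\rho t/J$. Thus $D^*_B(t)-D^*_{X^*}(t)>\rho h/J\ge L$, and~\eqref{eq:inner} fails. By Lemma~\ref{lem:sample} and the hypothesis, $\Pr(\cE\cap\cG)\le\eta+\delta$. Together with~\eqref{eq:marks}, this completes the proof.
\end{proof}

We now apply Lemma~\ref{lem:step} to a sequence of pieces. The point is that the lags of the pieces add up, while the rate $\rho_j$ is preserved. Define
\[
\omega(A)=2\bar c\,|A|/\sigma\;,\qquad L_j=(48J)^j(2\kappa+2)\sigma\;,\qquad\delta_j=\eta\exp(j\ell)\;.
\]

\begin{lemma}
\label{lem:induction}
Let $(A,X)$ be $j$-linked. For every run on $A$, with probability at least $1-\delta_j$, we have $D^j_A(t)\le D^j_X(t)+L_j\,\omega(A)$ for all $t\le T$.
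\end{lemma}
\begin{proof}
We use induction on $j$. The claim is trivial if $A=X$. This covers $j=0$, because the links of a party have total capacity less than $n\sigma=\gamma_0$.

Let $j\ge1$ and $A\ne X$. A pair remains $j$-linked when $X$ is enlarged. Hence repeated use of Lemma~\ref{lem:piece} partitions $A\setminus X$ into pieces $B_1,B_2,\ldots$, where $B_i$ satisfies~\eqref{eq:piece} with respect to $X\cup B_1\cup\cdots\cup B_{i-1}$.

Call a piece \emph{large} if it has at least two parties. In a large piece $B$, every party has capacity at least $\sigma/2$ to the rest of $B$, so $\omega(B)\ge1$. Similarly $\omega(A)\ge1$. In particular, there are at most $\omega(A)$ large pieces.

Cut every maximal sequence of consecutive singleton pieces into batches of $z=\lfloor\sigma/(4\kappa\bar c)\rfloor+1$ pieces, where the last batch may be shorter. The number of batches is at most $|A|/z+\omega(A)+1\le(2\kappa+2)\omega(A)$. By~\eqref{eq:piece}, a singleton has capacity at least $\sigma_{j-1}/\kappa$ to $X$ and the earlier pieces. Its own batch accounts for at most $(z-1)\bar c\le\sigma_{j-1}/(2\kappa)$ of this. So it is fed by the union of $X$ and the pieces that precede its batch.

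Apply Lemma~\ref{lem:step} to each large piece $B$ with $L=L_{j-1}\omega(B)$, using the induction hypothesis. Apply it to each singleton with $L=\sigma$; here~\eqref{eq:inner} is trivial. If no application fails, then each large piece $B$ increases the lag of the growing union by at most $24JL_{j-1}\omega(B)$, and each batch increases it by at most $24J\sigma$. The total increase is at most
\[
24J\big(L_{j-1}+(2\kappa+2)\sigma\big)\omega(A)\le L_j\,\omega(A)\;.
\]
The failure probability is at most $4n^2dT(\delta_{j-1}+\eta)\le8n^2dT\,\delta_{j-1}\le\delta_j$.
\end{proof}

We return to the original capacities, and write $D=D^J$ for the lag at rate $\rho=\sigma/\Gamma$. Let $\sigma_{\min}\triangleq\max\{1,\lambda/2\}$. By (S1) and connectivity, $V$ is $\sigma_{\min}$-strong.

\begin{lemma}
\label{lem:lag}
Let $\sigma\ge\sigma_{\min}$, and let $(A,X)$ be $\sigma$-strong. For every run on $A$, with probability at least $1-\exp(-\ell)$, we have $D_A(T)\le D_X(T)+\sigma\Xi$.
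\end{lemma}
\begin{proof}
By (S2), the pair remains $\sigma$-strong after truncation. Every nonempty $R\subseteq A\setminus X$ then has $c(R,A\setminus R)\ge\sigma\ge\gamma_J|R|$, so the pair is $J$-linked. In Lemma~\ref{lem:induction}, we have $\delta_J=2\exp(-2J\ell)\le\exp(-\ell)$. Finally, $n\bar c/\sigma\le2\nu$ and $4\kappa+4\le52KJ$ give $L_J\,\omega(A)\le\sigma\Xi$.
\end{proof}

\section{Iterative Set Reconciliation}
\label{sec:iterative}

\subsection{Number of rounds}

\begin{theorem}
\label{thm:main}
Consider an admissible rule on a static undirected network, with arbitrary initial sets. Let $J\ge1$ be an integer with $J^J\le n$, and let $K=n^{2/J}$. With probability at least $1-1/n$, all parties hold $U$ after
\[
O\Big(KJ^2\log^2(nd)\cdot\big(\tau+KJ(48J)^J\nu\big)\Big)
\]
rounds. The implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\tau'=\tau+\Xi$, $T=\lceil18\Gamma\tau'\rceil$ and $\ell=C\ln(nd)$. Since $\tau\le d$ and $J^J\le n$, the ratio $T/\ell$ is bounded by a fixed polynomial in $nd$. Thus $\ell\ge\ln(8n^2dT)$ for a large absolute constant $C$.

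The analysis proceeds in phases. Suppose that every party lacks at most $m$ elements; initially $m=d$. Put $\sigma=\max\{\sigma_{\min},m/(16\tau')\}$ and $\mu=d-m$. Then
\begin{equation}
\rho T\ge18\sigma\tau'>m+\sigma\Xi\;.
\label{eq:long}
\end{equation}
Starting at any time, the protocol restricted to a set $A$ is a run on $A$, with the rest of the network as the environment. Lemma~\ref{lem:lag} therefore has two consequences.
\begin{itemize}
\item[(a)] \emph{If $A$ is $\sigma$-strong, then every element held in $A$ reaches all of $A$ within $T$ rounds.} Mark only this element, and let $X$ consist of one holder. Then $D_X(T)=0$. A party without the element would give $D_A(T)\ge\rho T-m$, contrary to~\eqref{eq:long}.
\item[(b)] \emph{If $(V,X)$ is $\sigma$-strong and each party of $X$ lacks at most $m'$ elements, then after $T$ rounds every party lacks at most $m'+\sigma\Xi$ elements.} Mark nothing. By~\eqref{eq:long}, $D_X(T)\le\rho T-m+m'$. A party lacking $m''$ elements at time $T$ gives $D_V(T)\ge\rho T-m+m''$.
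\end{itemize}

If $\sigma=\sigma_{\min}$, then (a) with $A=V$ completes the reconciliation. Otherwise $\sigma=m/(16\tau')$. In this case we use the decomposition into strong components of~\cite{BK}. Starting from $V$, repeatedly split a class along a cut of its induced subgraph that has capacity less than $2\sigma$. By (S1), the final classes are $\sigma$-strong. Any $N$ of them are joined by capacity at most $2\sigma(N-1)$, because only $N-1$ splits separate them.

Let $X$ be the union of the classes $B$ with $c(B,V\setminus B)\le8\sigma$. It is nonempty, since the average of $c(B,V\setminus B)$ is less than $4\sigma$. Apply (a) to all classes. After $T$ rounds, a party of $X$ lacks only elements that its whole class lacked initially. By the definition of $\tau$, there are at most $8\sigma\tau$ of these.

Consider a nonempty $R\subseteq V\setminus X$. If $R$ splits a class, then $c(R,V\setminus R)\ge2\sigma$. If $R$ is a union of $N$ classes, then $c(R,V\setminus R)\ge8\sigma N-4\sigma N\ge2\sigma$. Hence $(V,X)$ is $\sigma$-strong. By (b), after another $T$ rounds every party lacks at most $8\sigma\tau+\sigma\Xi\le m/2$ elements.

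There are at most $\log_2d+1$ phases, each of at most $2T$ rounds. A phase uses Lemma~\ref{lem:lag} at most $nd+1$ times. The total failure probability is at most $2nd^2\exp(-\ell)\le1/n$.
\end{proof}

The parameter $J$ appears only in the analysis, so it can be chosen freely.

\begin{corollary}
\label{cor:main}
Fix $0<\delta<1$. In the setting of Theorem~\ref{thm:main}, each of the following bounds on the number of rounds holds with probability at least $1-1/n$:
\[
n^{o(1)}\log^2(nd)\,(\tau+\nu)\qquad\text{and}\qquad O_\delta\big((\log nd)^{4+4/\delta}(\tau+n^\delta\nu)\big)\;.
\]
\end{corollary}
\begin{proof}
For large $n$, take $J=\lceil\sqrt{\ln n}\,\rceil$ and $J=\lceil\delta\ln n/(2\ln\ln n)\rceil$, respectively. In the second case $K\le(\ln n)^{4/\delta}$ and $KJ(48J)^J\le n^\delta$. For bounded $n$, take $J=1$.
\end{proof}

{\bf Remark:} Suppose that all capacities are one and that each element starts at a single party. One side of a minimum cut lacks at least $d/2$ elements, so $\tau\ge d/(2\lambda)$, while $\nu=n/\lambda$. On every graph, the protocol is then within a factor $n^{o(1)}\log^2(nd)$ of the cut-set bound if $d\ge n$. It is within a polylogarithmic factor if $d\ge n^{1+\delta}$.

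\subsection{Continuous insertions}

Now let the parties start with equal sets. After each round, an adaptive adversary may insert new elements, taken from a pool $U$ of size $d$, at parties of its choice. No protocol that respects the capacities can sustain insertions at one party at a rate above $\lambda$.

\begin{theorem}
\label{thm:stream}
Let the rule, the network, $J$ and $K$ be as in Theorem~\ref{thm:main}. There is $\Gamma=O(KJ^2\log(nd))$ with the following property. Suppose that at most $b+\lambda t/(8\Gamma)$ elements are inserted in any $t$ consecutive rounds, where $0\le b\le d$. Then, with probability at least $1-1/n$, every element reaches all parties within
\[
O\Big(\Gamma\cdot\big(b/\lambda+KJ(48J)^J\nu\big)\Big)
\]
rounds of its insertion.
\end{theorem}
\begin{proof}
Take $\sigma=\sigma_{\min}$, $T=\lceil4(b+\sigma\Xi)/\rho\rceil$ and $\ell=C\ln(nd)$, with $C$ large as before. Divide time into windows of $T$ rounds. Each window sees at most $m=b+\rho T/4$ insertions. We show by induction that the elements inserted in one window reach everyone by the end of the next.

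Let $d_0$ elements exist at the start of a window. By induction, every party lacks at most $m$ of them. Regard the window as a run on $V$, with $\mu=d_0-m$ and with the adversary as the environment. Mark one element of the previous window, and let $X$ consist of one holder. During the window, no set has more than $d_0+m$ elements. A party that lacks the marked element at the end would therefore give
\[
D_V(T)\ge\rho T-2m=\rho T/2-2b>\sigma\Xi\;,
\]
contrary to Lemma~\ref{lem:lag}. The lemma is used once for each element, so the failure probability is at most $d\exp(-\ell)\le1/n$.
\end{proof}

The second choice of $J$ in Corollary~\ref{cor:main} gives the statement in Section~\ref{sec:intro}.

\section{Dynamic Networks}
\label{sec:dynamic}

In this section, the graph may change in every round. It is always connected, and the whole sequence is fixed in advance. The rule is SYM-DIFF or RAND-DIFF with unit capacities. Both rules have the following properties on a link $\{u,w\}$:
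\begin{itemize}
\item party $w$ receives at most one element per round;
\item it receives exactly one if $S_w\subsetneq S_u$;
\item a given element of $S_u\setminus S_w$ is sent with probability at most $1/|S_u\setminus S_w|$.
\end{itemize}
The idea of obstructing a short path with blocking elements is due to Augustine et al.~\cite{AALPR}. We add a recursion that resets the obstructing parties, so that they can be used again.

Let $k\ge1$ be an integer, let $N$ be a positive multiple of $k$, and put $g_j=10kj2^j$.

\begin{lemma}
\label{lem:throttle}
For every $j\ge0$, there exist a set $W_j$ of at most $(5j+2)N+4g_j$ parties, a party $z\in W_j$, and a sequence of $2^jN$ trees on $W_j\cup\{s\}$ with the following property. If all parties of $W_j$ start with the same set, contained in the set of the source $s$, then $z$ gains at most $g_j$ elements, except with probability $(2^{j+1}-2)\,dN5^{-k}$.
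\end{lemma}
\begin{proof}
For $j=0$, use a fixed path with $N+1$ links from $s$ to $z$.

For the inductive step, let $b=10k2^j$ and $g=g_j+b$, so that $g_{j+1}=2g$. We may assume that $s$ starts with at least $2g$ more elements than $z$, since otherwise there is nothing to prove. The set $W_{j+1}$ consists of $W_j$, a relay $a$, and two pools. Each pool has $N$ \emph{rich}, $N$ \emph{poor} and $2g$ \emph{spare} parties. The size bound follows from $g_{j+1}\ge2g_j$.

The schedule has two halves, each using one pool. A pool party is retired after it has served on a path, and from then on it is a leaf of $s$. At the start of a half, $a$, $W_j$ and all unretired pool parties hold a common set $A$. A half has three stages.

\emph{Loading ($g$ rounds).} Join $s$ to $a$, and join $a$ to $z$ by a path through $g$ spare parties. The rich parties of the current pool are leaves of $a$. All remaining unretired parties are leaves of $z$. At the end, $a$ holds a set $B\supset A$ with $|B\setminus A|=g$. Each rich party holds a subset of $B$ of size $|B|-1$. Party $z$ and its leaves still hold $A$. Call the elements outside $B$ \emph{foreign}.

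\emph{Delay ($2^jN$ rounds).} Run the schedule of order $j$ on $W_j\cup\{a\}$, with $a$ as the source. Divide this stage into $N/k$ slots of $b/10$ rounds. In each slot, join $s$ to $a$ by a path
\[
s,\ u_1,\ w_1,\ u_2,\ w_2,\ \ldots,\ u_k,\ w_k,\ a\;,
\]
where the $u_i$ are unused rich parties and the $w_i$ are unused poor parties of the current pool. The other unretired pool parties remain leaves of $a$ or $z$, as before. They hold subsets of the set of their neighbor.

Until a foreign element reaches $a$, the parties $W_j\cup\{a\}$ evolve as they would in isolation. So the probability that $z$ gains more than $g_j$ elements before that happens is bounded by the induction hypothesis.

Consider a slot at whose start neither of these two failures has occurred. Each $w_i$ starts with at most $|A|+g_j$ elements and gains at most two per round. Throughout the slot,
\[
|S_{u_i}\setminus S_{w_i}|\ge(g-1)-g_j-b/5\ge b/2\;.
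\]
Once a given foreign element is at $u_i$, it therefore reaches $w_i$ within the slot with conditional probability at most $(b/10)(2/b)=1/5$. To reach $a$, it must cross all $k$ such links in order. A union bound over elements and slots gives probability at most $dN5^{-k}$.

\emph{Reset ($g$ rounds).} Join $s$ to $a$ by a path through the other $g$ spare parties. They start without foreign elements, so none reaches $a$ during this stage. All parties of $W_j$ and all other unretired pool parties are leaves of $a$. At the end, they all hold $B$.

After both halves, $z$ has gained $2g=g_{j+1}$ elements, unless a failure has occurred. The failure probability is at most $2(2^{j+1}-2)dN5^{-k}+2dN5^{-k}$, as claimed. Finally, keep only the first $2^{j+1}N$ trees.
\end{proof}

\begin{theorem}
\label{thm:dynamic}
Let $n$ be large, and let one party hold $d=n$ elements while the others hold none. There is a fixed sequence of spanning trees on which SYM-DIFF and RAND-DIFF with unit capacities each need $\Omega(n^2/\log^3n)$ rounds, with probability at least $1-1/n$. On every sequence of connected graphs, both finish within $n^2$ rounds.
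\end{theorem}
\begin{proof}
Take $k=\lceil3\log_2n\rceil$, the largest $j$ with $g_j\le n/10$, and the largest multiple $N$ of $k$ with $(5j+2)N\le n/2$. Then $2^j=\Omega(n/\log^2n)$, $N=\Omega(n/\log n)$ and $|W_j|<n$. Attach any remaining parties as leaves of $s$. By Lemma~\ref{lem:throttle}, party $z$ holds at most $n/10$ elements after $2^jN$ rounds, except with probability at most $n^35^{-k}\le1/n$.

For the upper bound, note that until all sets are equal, some party gains an element in every round.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

On a static undirected network, independent partial extractions approach the cut-set bound whenever that bound dominates $\nu$. The parties need no routes, and only a crude upper bound on the size of the difference. On a changing network, the two idealized rules can be almost as slow as the trivial bound allows.

Two questions remain open. The first is whether $\mathrm{polylog}(nd)(\tau+\nu)$ rounds always suffice; our recursion loses a factor $48J$ in the lag at each level. The second is whether polynomial delay persists on undirected networks when the insertion rate is a constant fraction of $\lambda$.

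\begin{thebibliography}{99}
\bibitem{MTZ} Y. Minsky, A. Trachtenberg, and R. Zippel, ``Set reconciliation with nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, 2003.
\bibitem{GM} M. T. Goodrich and M. Mitzenmacher, ``Invertible Bloom lookup tables,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{EGUV} D. Eppstein, M. T. Goodrich, F. Uyeda, and G. Varghese, ``What's the difference? Efficient set reconciliation without prior context,'' in \emph{Proc. SIGCOMM}, 2011.
\bibitem{KS} I. Kubjas and V. Skachek, ``Failure probability analysis for partial extraction from invertible Bloom filters,'' arXiv:2008.00879, 2020.
\bibitem{Demers} A. Demers et al., ``Epidemic algorithms for replicated database maintenance,'' in \emph{Proc. PODC}, 1987.
\bibitem{MTGR} L. Massouli\'e, A. Twigg, C. Gkantsidis, and P. Rodriguez, ``Randomized decentralized broadcasting algorithms,'' in \emph{Proc. INFOCOM}, 2007.
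\bibitem{AALPR} J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman, ``Information spreading in dynamic networks under oblivious adversaries,'' in \emph{Proc. DISC}, 2016; arXiv:1607.05645.
\bibitem{DPRSV} C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, ``On the complexity of information spreading in dynamic networks,'' in \emph{Proc. SODA}, 2013.
\bibitem{CCDGL} S. Chandra, Y.-J. Chang, M. Dory, M. Ghaffari, and D. Leitersdorf, ``Fast broadcast in highly connected networks,'' arXiv:2404.12930, 2024.
\bibitem{UOB} ``Universally optimal CONGEST broadcast,'' arXiv:2612.30928, 2026.
\bibitem{Haeupler} B. Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. STOC}, 2011.
\bibitem{NW} C. St. J. A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol.~36, 1961.
\bibitem{JST} H. Jowhari, M. Sa\u{g}lam, and G. Tardos, ``Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems,'' in \emph{Proc. PODS}, 2011.
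\bibitem{Karger} D. R. Karger, ``Random sampling in cut, flow, and network design problems,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.
\bibitem{KaSt} D. R. Karger and C. Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, vol.~43, no.~4, 1996.
\bibitem{LBT} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus}. Springer, 2001.
\bibitem{BK} A. A. Bencz\'ur and D. R. Karger, ``Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time,'' in \emph{Proc. STOC}, 1996.
\end{thebibliography}

\end{document}
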